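# The sample cost of cautious label ranking in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper deals with cautious label ranking, where a method reports only those features of the optimal ranking that the data support. We ask how many more observations such a method needs when it must run in polynomial time. Observations are independent rankings of $k$ labels from an arbitrary distribution, and all reported statements must be correct with probability at least $0.9$.

For Spearman's footrule, a preference that any method certifies from $n$ observations can be certified in polynomial time from $O(k^4n^2)$ observations. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, this is optimal in the worst case up to a factor $k^\varepsilon$, for $n$ any fixed positive power of $k$. The dependence on $n$ is only linear for complete rankings, and for preferences under Spearman's $\rho$. Under the same assumption, it is again quadratic for bounds on ranks under $\rho$, and randomly missing labels can force a polynomial-time footrule method to abstain on almost all pairs when almost all could be certified.

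**Keywords.** Label ranking, label-wise decomposition, assignment problem, confidence sets, computational-statistical gap

## 1. Introduction

Label ranking is a structured prediction problem whose outputs are total orders over $k$ labels. Since there are $k!$ of them, the problem is usually decomposed, either by pairs of labels [13] or label by label [5]. The second decomposition suits Spearman's distances, for which an optimal ranking solves an assignment problem [10].

When data are scarce, it is safer to predict a partial order [6, 7]. Destercke, Masson and Poss [9] do so by attaching a set of rank distributions to each label. Their ideal prediction consists of the preferences shared by all non-dominated rankings. As this set is difficult to handle, they give a polynomial-time outer approximation, and they leave predictions of ranks and missing data for future work. Later methods use constraint satisfaction [4] or an imprecise Plackett–Luce model [1].

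Exact inference with uncertain costs is known to be hard. For instance, it is NP-complete to decide whether an edge can belong to an optimal assignment under interval costs [15]. Such a result does not say what a learner loses. Another method, perhaps using no probability sets at all, might reach the same conclusions from slightly more data. Statistical work on confidence sets for minimisers [12, 16] and for ranks [19] studies coverage and, in some cases, power. To our knowledge, it does not determine the cost of efficiency either.

In this paper, we determine this cost for independent observations at a fixed instance, with no assumption on their distribution. For the footrule, a preference that can be certified at all from $n$ observations can be certified in polynomial time from $O(k^4n^2)$. Our main result is that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method with a confidence guarantee improves either exponent in the worst case. On the distributions showing this, the ideal prediction of [9], fed with binomial confidence bounds, succeeds from $n$ observations. We also obtain separations for predictions of ranks and for missing labels.

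Trade-offs between time and sample size have mostly been derived from cryptographic or average-case assumptions [2, 8]. Blanc, Koch, Strassle and Tan [3] derive them from NP-hardness, for concept classes built from NP verifiers. Our assumption is also a worst-case one, but the problem is a classical one whose empirical optimum is easy to compute. The difficulty lies in knowing which parts of that optimum to trust.

Section 2 sets up the problem. Section 3 describes two label-wise methods and gives the upper bound. Section 4 states the matching lower bound and compares several kinds of prediction. Section 5 treats missing labels.

## 2. Problem setting

Let $K=\{1,\ldots,k\}$ with $k\ge2$. A ranking is a permutation $\sigma$ of $K$, where $\sigma(i)$ is the rank of label $\lambda_i$. We often refer to a label by its index. We fix an instance, write $\mu$ for the distribution of its ranking $\pi$, and set
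$$p_{ij}=\mu(\pi(i)=j),\qquad F_i(\ell)=\mu(\pi(i)\le \ell).$$

Given a distance $D$ between ranks, let $d(\sigma,\pi)=\sum_iD(\sigma(i),\pi(i))$. The risk of $\sigma$ is
$$R(\sigma)=\mathbb E\,d(\sigma,\pi)=\sum_ic_i(\sigma(i)),\qquad c_i(j)=\sum_\ell D(j,\ell)p_{i\ell}.$$
A ranking is *optimal* if it minimises $R$. As in [9], we consider $D_1(j,\ell)=|j-\ell|$ (the footrule) and $D_2(j,\ell)=(j-\ell)^2$ (Spearman's $\rho$).

Under $D_2$, the optimal rankings are those that sort the labels by mean rank. Under $D_1$, we have $c_i(j+1)-c_i(j)=2F_i(j)-1$. Hence, if $i$ has rank $j$ and $i'$ has rank $j'<j$, swapping them lowers the risk by
$$2\sum_{\ell=j'}^{j-1}\big(F_i(\ell)-F_{i'}(\ell)\big).\tag{1}$$

**Example 1.** *Let $0<r\le1/3$. Give probability $(1-r)/2$ to each of*
$$\pi_1:\lambda_1\succ\lambda_2\succ\lambda_3\succ\lambda_4,\qquad \pi_2:\lambda_3\succ\lambda_4\succ\lambda_1\succ\lambda_2,$$
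*and probability $r$ to $\pi_3:\lambda_3\succ\lambda_1\succ\lambda_2\succ\lambda_4$. Under $D_1$, we have $d(\pi_1,\pi_3)+d(\pi_3,\pi_2)=d(\pi_1,\pi_2)$, so $\pi_3$ is the only optimal ranking.*

We consider three kinds of *statement* about a ranking $\sigma$:

- a preference $\lambda_a\succ\lambda_b$, meaning $\sigma(a)<\sigma(b)$;
- a rank bound $\sigma(a)\in J$, where $J$ is an interval;
- a complete statement $\sigma=\sigma_0$.

A statement is *true for $\mu$* if all optimal rankings satisfy it, and false otherwise.

A *ranker* is a possibly randomised rule that maps $n$ independent observations from $\mu$ to a list of statements. It is *sound* if, for all $k$, $n$ and $\mu$, with probability at least $0.9$ every statement in the list is true. Polynomial time means polynomial in $k$ and $n$.

A ranker $A$ *certifies* a statement $Q$ if it outputs $Q$ with probability at least $0.9$. Let $n_A(\mu,Q)$ be the smallest sample size at which it does so, or $\infty$ if there is none. For a true statement $Q$, put
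$$n^*(\mu,Q)=\min_{A\text{ sound}}n_A(\mu,Q).$$
This benchmark allows unlimited computation, and even rankers designed for the given $\mu$ and $Q$. We drop the arguments when they are clear.

## 3. Label-wise rankers with confidence sets

We first turn the ideal prediction of [9] into a sound ranker. Let $\hat F_i$ be the empirical version of $F_i$, and let $\rho_n=\sqrt{\ln(20k^2)/n}$. Let $\mathcal P_i$ contain the distributions on $K$ whose cumulative function $G_i$ satisfies
$$\Big|\sqrt{G_i(\ell)}-\sqrt{\hat F_i(\ell)}\Big|\le\rho_n\quad\text{for all }\ell.$$
A ranking is *dominated* if a single other ranking has smaller risk for every element of $\times_i\mathcal P_i$. The *Pareto ranker* $A_{\rm Par}$ outputs the preferences and rank bounds shared by all non-dominated rankings.

A binomial frequency $\hat p$ satisfies $\Pr(|\sqrt{\hat p}-\sqrt p|\ge x)\le2e^{-nx^2}$ [20]. So with probability at least $0.9$, each $\mathcal P_i$ contains the true rank distribution. Optimal rankings are then non-dominated, which shows that $A_{\rm Par}$ is sound. On the same event, every element of $\mathcal P_i$ satisfies
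$$|G_i(\ell)-F_i(\ell)|\le4\rho_n\sqrt{F_i(\ell)}+4\rho_n^2.\tag{2}$$

A cheaper method compares every ranking with a single reference, like the filter of [9]. Let $\hat R$ be the empirical risk. Put $T=10k^2/\sqrt n$ under $D_1$ and $T=10k^3/\sqrt n$ under $D_2$. The *filter ranker* $A_{\rm fil}$ outputs a preference or rank bound $Q$ when
$$\hat R(\tau)>\min_\sigma\hat R(\sigma)+T\quad\text{for every }\tau\text{ violating }Q.$$
This is checked by solving $O(k^2)$ assignment problems, each with one or two ranks fixed. The proof of the following bound is in Appendix A.

**Proposition 1.** *The filter ranker is sound and runs in polynomial time. For every $\mu$ and every true preference or rank bound,*
$$n_{A_{\rm fil}}\le401\,k^4(n^*)^2\ \text{ under }D_1,\qquad n_{A_{\rm fil}}\le401\,k^6(n^*)^2\ \text{ under }D_2.$$

The square appears because a small difference of risks can be learnt at two different speeds.

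**Example 2.** *In Example 1, moving mass $r/2$ from $\pi_2$ to $\pi_1$ makes $\pi_1$ optimal. Certifying $\lambda_3\succ\lambda_1$ therefore takes $\Omega(1/r^2)$ observations, by Lemma 1 of Appendix A.*

*By (1), the preference $\lambda_1\succ\lambda_2$ follows from $F_1(\ell)>F_2(\ell)$ for $\ell=1,2,3$. The smallest difference is $F_1(2)-F_2(2)=r$, and it comes from a rare event that no observation contradicts. The test of Appendix C certifies this preference from $O(1/r)$ observations.*

## 4. Cautious inference in polynomial time

The filter ranker ignores variances and all dependence between labels, so one would expect a more careful algorithm to do much better. Our main result, proved in Appendix B, shows that in the worst case none does.

**Proposition 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and use $D_1$. Fix rationals $\alpha,\varepsilon>0$, and put $n=\lceil k^\alpha\rceil$. For every sound polynomial-time ranker $A$ and infinitely many $k$, there are a distribution $\mu$ and a preference $Q$ such that*
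$$n_{A_{\rm Par}}(\mu,Q)\le n\qquad\text{and}\qquad n_A(\mu,Q)>k^{4-\varepsilon}n^2.$$
*The same holds with a rank bound in place of the preference.*

The result covers every polynomial-time outer approximation of the Pareto set of Section 3, whatever its filters. It also covers sound Monte Carlo methods, and methods that use the joint distribution of the ranks. Since $\alpha$ may be small, it applies to scarce data: a preference may be certifiable from $k^{0.01}$ observations and require more than $k^4$ in polynomial time.

The proof uses both speeds of Example 2. The first ranks carry a small assignment problem that encodes a graph. Its costs come from events of probability about $r$, so about $1/r$ observations suffice to check them. Which labels enter this problem is decided by long chains of other labels. Shifting a chain moves about $k$ labels by about $k$ ranks each. A change of order $r/k^2$ in $\mu$ is thus enough to shift it, and detecting that change takes about $k^4/r^2$ observations.

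If the graph has no clique of the prescribed size, $Q$ holds whichever labels enter. If it has one, some undetectable change makes $Q$ false. A sound ranker that outputs $Q$ early has therefore refuted the existence of the clique.

This difficulty is absent from the reject option, where one outputs a complete ranking or nothing. It is also absent for preferences under $D_2$. The proof is in Appendix C.

**Proposition 3.** *There are sound polynomial-time rankers such that, for every $\mu$:*

1. *under $D_1$, every true complete statement has $n_A=O(k^2n^*)$;*
2. *under $D_2$, every true preference or complete statement has $n_A=O(n^*\log k)$.*

Under $D_2$, a rank bound is a confidence interval for the rank of one mean among $k$ means. Such intervals are commonly obtained by counting certified pairwise comparisons [19]. However, the data may show that some label of a set precedes $\lambda_a$ long before they show which one. The next result, proved in Appendix D, shows that this information cannot be fully exploited in polynomial time.

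**Proposition 4.** *Under $D_2$ there is a sound ranker $A_{\rm sub}$ with the following property. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there are no sound polynomial-time ranker $A$ and constants $C>0$ and $0<\varepsilon<1$ such that*
$$n_A(\mu,Q)\le k^C\,n_{A_{\rm sub}}(\mu,Q)^{2-\varepsilon}$$
*for all $k$, all $\mu$ and all true rank bounds $Q$.*

Table 1 collects these results.

| Statement | $D_1$ | $D_2$ |
|---|---|---|
| complete | $O(k^2n^*)$ | $O(n^*\log k)$ |
| preference | $O(k^4(n^*)^2)$, both exponents optimal | $O(n^*\log k)$ |
| rank bound | $O(k^4(n^*)^2)$, both exponents optimal | $O(k^6(n^*)^2)$, exponent 2 optimal |

Table 1: Sample sizes achieved in polynomial time. Optimality is in the worst case and assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

## 5. Missing labels

Label-wise methods have been observed to suffer from missing data [5]. Suppose that each label is deleted from each observation independently, with a fixed rational probability $q\in(0,1)$. We see only the relative order of the remaining labels. Truth still refers to $\mu$, and soundness is now required for these incomplete observations.

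Following [7], the *completeness* of an output is its number of preferences divided by $\binom k2$. The next result is proved in Appendix E.

**Proposition 5.** *Use $D_1$ and fix $q$. There is a sound ranker $A_{\rm ex}$ for incomplete observations with the following property. Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, let $A$ be a sound polynomial-time ranker, and fix rationals $C,\varepsilon>0$. For infinitely many $k$ there is a distribution on which:*

1. *from $k^{30}$ observations, $A_{\rm ex}$ has completeness at least $1-\varepsilon$ with probability at least $0.9$;*
2. *from any number $N\le k^C$ of observations, $A$ has completeness at most $\varepsilon$ with probability at least $1/2$.*

We have not tried to reduce the exponent 30. What matters is that it does not depend on $C$. Preferences under $D_2$ again behave differently, as shown in Appendix F.

**Proposition 6.** *Use $D_2$ and fix $q$. A sound polynomial-time ranker certifies every true preference from $O(k^2n^*\log k)$ incomplete observations. Here $n^*$ is the benchmark for complete observations, and the constant depends on $q$.*

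## 6. Conclusion

For the footrule, the ideal prediction of [9] can use data far more economically than any sound polynomial-time method, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The worst-case overhead is then $k^4n^2$ up to a factor $k^\varepsilon$, and a label-wise method with one filter attains it. With missing labels, no polynomial amount of data closes the gap.

These lower bounds are asymptotic in $k$ and use specially constructed distributions. They are compatible with the good approximations reported in [9] for a few labels. It would be useful to find broad conditions on $\mu$ under which a ranker that is sound for all distributions avoids the overhead. The best power of $k$ for rank bounds under $D_2$ also remains open.

## Appendix A. Proof of Proposition 1

We use the standard two-point argument [21]. Below, $\delta_x$ is the point mass at $x$ and TV is the total variation distance.

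**Lemma 1.** *Let $Q$ be false for $\nu$. Given $n$ observations from $\mu$, a sound ranker outputs $Q$ with probability at most $0.1+\mathrm{TV}(\mu^n,\nu^n)$. This distance is at most $n\eta$ if $\nu=(1-\eta)\mu+\eta\mu'$. It is at most $\sqrt{n\chi^2/2}$ if $\nu$ has density $f$ with respect to $\mu$ and $\chi^2=\mathbb E_\mu(f-1)^2$.*

*Proof.* Under $\nu$, the ranker outputs $Q$ with probability at most $0.1$. The first bound on the distance follows by coupling. The second follows from Pinsker's inequality and $\mathrm{KL}(\nu\|\mu)\le\chi^2$. □

*Proof of Proposition 1.* Under $D_1$, all rankings $\sigma,\tau$ satisfy
$$\big|(\hat R-R)(\sigma)-(\hat R-R)(\tau)\big|\le2\sum_{i,\ell}|\hat F_i(\ell)-F_i(\ell)|.$$
The right side has expectation at most $k^2/\sqrt n$. Under $D_2$ the same bound holds with an extra factor $k$, since
$$R(\sigma)-R(\tau)=-2\sum_i(\sigma(i)-\tau(i))\,\mathbb E\pi(i),\qquad \mathbb E\pi(i)=k-\sum_{\ell<k}F_i(\ell).$$
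By Markov's inequality, with probability at least $0.9$ all differences of risks are estimated within $T$. On this event every optimal ranking is within $T$ of $\min\hat R$, which proves soundness.

Let $Q$ be true. If no ranking violates it, it is always output. Otherwise, let $\tau$ be a violating ranking of least risk, and put $\Delta=R(\tau)-\min R>0$. On the same event, $Q$ is output as soon as $\Delta>2T$.

Now put $\eta=\min(1,\Delta/2)$ and $\nu=(1-\eta)\mu+\eta\delta_\tau$. Distinct rankings are at distance at least 2. Under $\nu$, the risk of any other ranking therefore exceeds that of $\tau$ by at least $2\eta-(1-\eta)\Delta\ge0$. So $Q$ is false for $\nu$. Lemma 1 gives $n^*\eta\ge0.8$, hence $\Delta\ge1/n^*$. The stated sample sizes then ensure $\Delta>2T$. □

## Appendix B. Proof of Proposition 2

We reduce from the NP-complete problem Clique [14]. An instance is a simple graph $(V,E)$ and an integer $t\ge4$. Put $m=\binom t2$. We may assume $|V|\ge t$ and $|E|>m$, and we number the edges from 1 to $|E|$.

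### B.1. A small assignment problem

This step adapts Stockmeyer's reduction for small circuits of transversal matroids, reported in [18].

Let $w=|V|+2m-t+1$. The ranks $1,\ldots,w$ form the *core*. In order, they are one rank for each vertex, $m-t$ *common* ranks, the rank $w-m$, and $m$ *spare* ranks.

There are $w-m$ *residents*, namely two labels $a,b$ and $w-m-2$ *blanks*. Each edge $e$ also has a label $x_e$, called its *connector*. Residents and connectors together are the *insiders*. For an insider $i$ and a core rank $j$, put $C_i(j)=0$ in the following cases and $C_i(j)=1$ otherwise:

- $i=x_e$, and $j$ is common or is the rank of an endpoint of $e$;
- $i=a$, and $j$ is common;
- $i=b$, and $j=w-m$;
- $i$ is a blank.

Let $Q$ be either $\lambda_a\succ\lambda_b$ or $\sigma(a)\in[1,w-1]$. Every assignment of cost zero satisfies both.

**Lemma 2.** *Let $S\subseteq E$ with $|S|\le m$. Consider assigning the residents and the connectors of $S$ to the first $w-m+|S|$ ranks.*

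1. *If $S$ is not the edge set of a $t$-clique, some assignment has cost zero.*
2. *Otherwise, let $H$ consist of the $t$ ranks of the clique and the common ranks. Some assignment fills $H$ with the connectors, puts $a$ at rank $w$, and has cost zero for every label except $a$. In it, each label $i$ minimises $C_i+\mathbf 1_H$ over the core.*

*Proof.* For the first part, we check Hall's condition for $a$ and the connectors. The label $a$ has $m-t\ge1$ ranks of cost zero. A set of $u\ge1$ edges of $S$ covering $v$ vertices has $v+m-t$ such ranks, and it suffices to show that this is at least $u+1$.

- If $v>t$, this follows from $u\le m$.
- If $v=t$, it follows from $u\le m-1$.
- If $v<t$, it follows from $u-v\le\binom v2-v<\binom t2-t$.

We then put $b$ at $w-m$ and the blanks on the unused ranks.

For the second part, the edges of a Hamiltonian cycle of the clique take its vertex ranks, and the other edges take the common ranks. Put $a$ at $w$, $b$ at $w-m$ and the blanks elsewhere. For $a$ and the connectors, all ranks of cost zero lie in $H$. So $C_i+\mathbf 1_H\ge1$, with equality at the assigned rank. For the other labels, the assigned value is 0. □

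### B.2. The distribution

Put $s=w+|E|$. All inequalities below are meant for $s$ large enough. Let $h\ge s^3$ be an integer and $0<r\le s^{-5}$ a rational. Define
$$z=w+2h|E|+1,\quad k'=z+|E|-m-1,\quad g=10w,\quad k=k'+g,\quad\gamma=\frac1{10s}.$$
We call $[z,k']$ the *reservoir* and $[k'+1,k]$ the *tail*.

Each edge $e$ has a *path* of ranks $j_{e,0},\ldots,j_{e,2h+1}$, with $j_{e,0}=w$, $j_{e,2h+1}=z$ and
$$j_{e,2u}=w+(e-1)h+u,\qquad j_{e,2u-1}=j_{e,2u}+h|E|\qquad(1\le u\le h).$$
Every rank strictly between $w$ and $z$ lies on exactly one path. Consecutive ranks of a path differ by at least $h|E|\ge k/3+1$.

For each $e$ and $0\le u\le2h$ there is a label called a *link*, with *inner end* $j_{e,u}$ and *outer end* $j_{e,u+1}$. The link with $u=0$ is the connector $x_e$, and the others are *plain*. Residents and links are the $k'$ *regular* labels. The remaining $g$ labels are *guards*.

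We give each regular label a measure $\psi_i$ of mass $\gamma$, with cumulative function $\Psi_i$. Let $U(\ell)=1/3+\ell/(3k)$. For a resident, start from $\gamma\delta_w$. For a link with ends $j^-<j^+$, start from
$$\gamma\big(\bar U\delta_{j^-}+(1-\bar U)\delta_{j^+}\big),$$
where $\bar U\in[1/3,2/3]$ is the average of $U(\ell)$ over $j^-\le\ell<j^+$. For each insider, we then move part of the mass at $w$ to smaller ranks, so that
$$\Psi_i(\ell)=r\big(2\ell+C_i(\ell+1)-C_i(\ell)\big)\qquad(1\le\ell<w).\tag{B.1}$$
This is possible because the right side is nondecreasing and lies in $[r,2wr]$. Each link keeps mass at least $\gamma/4$ at both ends.

Let $\psi=\sum_i\psi_i$. Then $\psi(j)\le\gamma s=0.1$ for all $j$. Put $\omega=g^{-1}\sum_{j<w}(1-\psi(j))$, so that $0.9(w-1)/g\le\omega\le0.1$. Define $p_{ij}$ by the following table.

| | $j<w$ | $w\le j\le k'$ | $j>k'$ |
|---|---|---|---|
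| $i$ regular | $\psi_i(j)$ | $\psi_i(j)+(1-\psi(j))/k'$ | $\omega/k'$ |
| $i$ a guard | $(1-\psi(j))/g$ | $0$ | $(1-\omega)/g$ |

The columns and the rows of guards sum to 1. The regular rows have equal sums, so they also sum to 1.

Next we define distributions $\mu_e^{\rm in}$ and $\mu_e^{\rm out}$ on rankings. Put all links of path $e$ at their inner ends, or respectively at their outer ends. Fill the ranks below $w$ with random guards, and give the other guards random ranks in the tail. Place the remaining regular labels on the unused ranks. All random choices are uniform.

The rank probabilities of these distributions are at most $(4/\gamma)p_{ij}$. This is clear for the links of path $e$. A guard has probability at most $1/g$ at each rank available to it. Any other label has probability at most $2/k'$ at each rank of $[w,k']$, and at most $2(w-1)/(gk')$ at each rank of the tail. These last three quantities are at most $3p_{ij}$.

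Put $\eta=\gamma/(16|E|)$. Subtracting the rank probabilities of the measure $\eta\sum_e(\mu_e^{\rm in}+\mu_e^{\rm out})$ from $(p_{ij})$ leaves a nonnegative matrix with equal row and column sums. By Birkhoff's theorem, this matrix is a nonnegative combination of permutation matrices, computable in polynomial time. Adding that combination to the measure gives a distribution $\mu$ with rank probabilities $p_{ij}$ and
$$\mu\ge\eta\sum_e(\mu_e^{\rm in}+\mu_e^{\rm out}).\tag{B.2}$$
We can sample from $\mu$, with exponentially small error, in time polynomial in $k$ and the encoding length of $r$.

### B.3. Graphs without a clique

**Lemma 3.** *If the graph has no $t$-clique and $n\ge s^6\ln(20k^2)/r$, then $A_{\rm Par}$ certifies $Q$ from $n$ observations.*

*Proof.* We have $\rho_n^2\le r/s^6$. Put $\xi=s^{-3}$. By (2), with probability at least $0.9$, all elements of the sets $\mathcal P_i$ satisfy
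$$|G_i(\ell)-F_i(\ell)|\le\xi\quad\text{for all }i,\ell,\tag{B.3}$$
$$|G_i(\ell)-F_i(\ell)|\le r/(4s^2)\quad\text{for regular }i\text{ and }\ell<w.\tag{B.4}$$
The second bound uses $F_i(\ell)\le2sr$.

Let $\sigma$ be non-dominated. We establish four properties in turn. If one fails, we give a modification of $\sigma$ that does not depend on the $G_i$ and lowers the risk for all of them.

*Step 1: the guards fill the tail.* Otherwise, a guard $i'$ has rank $j'\le k'$ and a regular label $i$ has rank $j>k'$. For $\ell\le k'$,
$$F_i(\ell)\ge0.9(\ell-w)/k',\qquad F_{i'}(\ell)\le0.1.$$
The average of $\ell$ over $[j',k']$ is at least $k'/2$. So the terms $G_i(\ell)-G_{i'}(\ell)$ with $j'\le\ell\le k'$ sum to at least $0.3$. Each of the fewer than $g$ later terms is at least $-g/k'-2\xi$. As $g^2/k'+2g\xi<0.3$, the swap lowers the risk by (1). This step uses only (B.3), and holds for every graph.

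*Step 2: the residents are in the core.* Otherwise, take a resident $i$ at rank $j>w$ and a link $i'$ at rank $j'\le w$. For $\ell\ge w$, the difference $F_i(\ell)-F_{i'}(\ell)=\gamma-\Psi_{i'}(\ell)$ is nonnegative. It is at least $\gamma/3$ while $\ell$ is below the larger end of $i'$, which is at least $w+k/3$. For $\ell<w$, the difference is at least $-2wr\ge-\xi$. Since $j-j'\le w(j-w)$,
$$\sum_{\ell=j'}^{j-1}\big(G_i(\ell)-G_{i'}(\ell)\big)\ge(j-w)\Big(\frac\gamma9-3\xi w\Big)>0,$$
and the swap lowers the risk.

*Step 3: within the core, insiders precede plain links.* For $\ell<w$, an insider has $F_i(\ell)\ge r$ and a plain link has $F_{i'}(\ell)=0$. The claim follows from (1) and (B.4). Thus the insiders in the core occupy the first $w-m+|S|$ ranks, where $S$ is the set of edges whose connector is in the core, and $|S|\le m$.

*Step 4: their assignment has cost zero.* Otherwise, replace it by the assignment from Lemma 2(1). By (B.1), on the core $c_i$ equals $2rC_i$ plus a constant and a function that does not depend on $i$. So the true risk falls by at least $2r$. At most $w$ labels move, each by fewer than $w$ ranks. By (B.4), using the $G_i$ changes the saving by at most $r/2$.

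Hence $\sigma$ satisfies $Q$. □

### B.4. Graphs with a clique

**Lemma 4.** *If the graph has a $t$-clique, then $Q$ is false for some $\nu$ with $|\nu-\mu|\le(s^4r/k^2)\,\mu$.*

*Proof.* Let $S$ be the edge set of the clique. Put $\theta=r/(h^2|E|)$ and
$$\nu=\mu+\theta\sum_{e\in S}(\mu_e^{\rm in}-\mu_e^{\rm out})+\theta\sum_{e\notin S}(\mu_e^{\rm out}-\mu_e^{\rm in}).$$
Since $k\le3hs$, we have $\theta/\eta=160sr/h^2\le s^4r/k^2$. By (B.2), $\nu$ is a distribution with the stated bound. Its cumulative functions satisfy (B.3). By Step 1, its optimal rankings put the guards on the tail. It remains to optimise over the regular labels and the ranks $[1,k']$.

The *chosen end* of a link on path $e$ is its inner end if $e\in S$, and its outer end otherwise. Define a ranking $\sigma^*$ as follows:

- fill the core as in Lemma 2(2);
- fill the reservoir with the last links of the $|E|-m$ paths outside $S$;
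- put all other links at their chosen ends, and the guards on the tail.

This ranking violates $Q$. We prove it optimal by giving dual prices.

*Costs under $\mu$.* Let $\Psi^0(\ell)$ equal $2r\ell$ for $\ell<w$, $\gamma U(\ell)$ for $w\le\ell<z$, and $\gamma$ for $\ell\ge z$. Let $\tilde c_i$ have increments
$$\tilde c_i(\ell+1)-\tilde c_i(\ell)=2\big(\Psi_i(\ell)-\Psi^0(\ell)\big).$$
Since $F_i-\Psi_i$ is the same for all regular labels, replacing $c_i$ by $\tilde c_i$ changes the cost of every assignment by the same amount.

For a link with ends $j^-<j^+$, summing the increments gives
$$\tilde c_i(j)-\tilde c_i(j^-)=\frac{\gamma(j-j^-)(j^+-j)}{3k}\qquad(j^-\le j\le j^+).$$
This vanishes at $j^+$ and is at least $\gamma/9$ strictly between the ends. The increments are at most $-2\gamma/3$ for $w\le\ell<j^-$, at least $2\gamma/3$ for $j^+\le\ell<z$, and zero for $\ell\ge z$. For a plain link they are nonpositive for $\ell<w$. For a resident they are at least $2\gamma/3$ for $w\le\ell<z$, and zero afterwards.

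We can therefore choose the additive constants so that:

- an insider has $\tilde c_i=2rC_i$ on the core, and a connector has $\tilde c_i=2r$ at its outer end;
- a plain link has $\tilde c_i=0$ at its ends, and a last link has $\tilde c_i=0$ on the whole reservoir;
- all other values are at least $\gamma/9$.

*Costs under $\nu$.* Passing to $\nu$ moves mass $\theta$ of each link from its other end to its chosen end. It also adds to the rank distribution of each regular label a multiple of $\delta_z-\delta_w$, with coefficient at most $2\theta|E|/k'$ in absolute value.

Let $f_i$ be the resulting change in $c_i$. All the moved mass lies in $[w,z]$, so $f_i$ is constant on the core and constant on the reservoir. Also $|f_i|\le2\theta k\le r$. For a link,
$$f_i(\text{other end})-f_i(\text{chosen end})\ge2\theta h|E|-4\theta|E|\ge r/h.\tag{B.5}$$

*Prices.* Let $\phi=2r\mathbf 1_H$ on the core and $\phi=-2r$ on the reservoir. For $1\le u\le2h$, let
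$$\phi(j_{e,u})=\begin{cases}-(u-1)r/h,&e\in S,\\-2r,&e\notin S.\end{cases}$$
We claim that each regular label minimises $\tilde c_i+f_i+\phi$ at $\sigma^*(i)$. Ranks with $\tilde c_i\ge\gamma/9$ can be ignored, as $\gamma/9>8r$. Within the core, the claim for residents and for the connectors of $S$ is Lemma 2(2). The remaining comparisons are as follows.

- For a connector of $S$, $\tilde c_i+\phi$ equals $2r$ both at its assigned rank and at its outer end.
- For another connector, $\tilde c_i+\phi$ equals $0$ at its outer end and is nonnegative on the core.
- For a plain link on a path of $S$, $\phi$ is smaller by $r/h$ at the outer end than at the inner end.
- For another plain link, $\phi$ is the same at both ends.

In each case (B.5) gives the claim. For a last link, all reservoir ranks are equivalent to $z$. Since $\sum_i\phi(\sigma(i))$ is the same for all assignments, $\sigma^*$ is optimal for $\nu$. □

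### B.5. Choice of parameters

Choose an integer $c\ge\max(3,12/\alpha,23/\varepsilon)$. Put $h=s^c$, $n=\lceil k^\alpha\rceil$ and $r=s^7/n$. Then $r\le s^{-5}$, both $k$ and $n$ are polynomial in $s$, and $\ln(20k^2)\le s$.

Suppose that the conclusion of Proposition 2 fails for a sound polynomial-time ranker $A$. For large instances, there are two cases.

If there is no clique, Lemma 3 gives $n_{A_{\rm Par}}\le n$. So for some $N\le k^{4-\varepsilon}n^2$, the ranker $A$ outputs $Q$ from $N$ observations with probability at least $0.9$.

If there is a clique, the distribution of Lemma 4 has $\chi^2\le s^{22}/(k^4n^2)$. For every $N\le k^{4-\varepsilon}n^2$, we get $N\chi^2\le1/s$. By Lemma 1, $A$ outputs $Q$ with probability at most $0.2$.

We can estimate all these probabilities in polynomial time by sampling from $\mu$ and running $A$. This puts Clique in BPP. □

## Appendix C. Proof of Proposition 3

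**Lemma 5.** *Let $X$ be a function of the ranking with $|X|\le B$ that takes the value $-B$ at some ranking. Suppose that $\Delta=\mathbb E_\mu X>0$, and that $Q$ is false for every $\nu$ with $\mathbb E_\nu X\le0$. Then*
$$B/\Delta\le2n^*,\qquad\operatorname{Var}X/\Delta^2\le4n^*.$$

*Proof.* Mixing in a ranking where $X=-B$, with weight $\Delta/(\Delta+B)$, makes the mean zero. Lemma 1 gives the first inequality.

If $\operatorname{Var}X\le2B\Delta$, the second inequality follows from the first. Otherwise, $1-\Delta(X-\Delta)/\operatorname{Var}X$ is a density under which $X$ has mean zero. It has $\chi^2=\Delta^2/\operatorname{Var}X$, and Lemma 1 applies again. □

We match these bounds by comparing independent batches, an idea also used in [17]. Feige's inequality [11] states that independent nonnegative variables $Z_1,\ldots,Z_n$ with means at most 1 satisfy $\Pr(\sum_iZ_i<n+1)\ge1/13$.

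Given $X$ with $|X|\le B$, split the sample into $L$ batches of size $n_0=\lfloor n/L\rfloor$. A batch *succeeds* if its values of $X$ sum to at least $B$. The *batch test* accepts $X$ if at least 95% of the batches succeed.

If $\mathbb EX\le0$, Feige's inequality applied to $1+X/B$ shows that a batch succeeds with probability at most $12/13$. If $\mathbb EX=\Delta>0$ and
$$n_0\ge\max\big(2B/\Delta,\ 400\operatorname{Var}X/\Delta^2\big),\tag{C.1}$$
then a batch succeeds with probability at least $0.99$, by Chebyshev's inequality. In both cases, Hoeffding's inequality bounds the error probability of the test by $e^{-\Omega(L)}$.

*Proof of part 2.* The preference $\lambda_a\succ\lambda_b$ is true exactly when $X=\pi(b)-\pi(a)$ has positive mean. Test all ordered pairs, with $B=k-1$ and $L$ a large multiple of $\log k$. Output the accepted preferences. If they form a total order, output it as a complete statement too.

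This ranker is sound by a union bound. By Lemma 5, $n_0=1600n^*$ satisfies (C.1) for a true preference. For a true complete statement, the same lemma applies to each of its pairs.

*Proof of part 1.* For rankings $\tau\ne\sigma$, let
$$X_\tau=d(\tau,\cdot)-d(\sigma,\cdot),\qquad B_\tau=d(\sigma,\tau).$$
Then $|X_\tau|\le B_\tau$ and $X_\tau(\tau)=-B_\tau$. Say that a batch *elects* $\sigma$ if it succeeds for every $X_\tau$. This means that $\sigma$ minimises $\tau\mapsto\sum_\pi d(\tau,\pi)-d(\tau,\sigma)$, where $\pi$ runs over the batch. One assignment problem decides it.

Use one batch to compute an empirical optimum $\sigma$. Output it if at least 95% of $L$ further batches elect it, where $L$ is a large constant. If $\sigma$ is not the only optimal ranking, some $X_\tau$ has nonpositive mean. The bound on the batch test then proves soundness.

Now let $\sigma$ be the only optimal ranking, and put $\Delta_\tau=\mathbb EX_\tau$. The functions $X_\tau-\Delta_\tau$ lie in the subspace of $L^2(\mu)$ spanned by the centred indicators of the events $\pi(i)=j$. Let $Z^2$ be the sum of the squared batch averages of an orthonormal basis of this subspace. Then $\mathbb EZ^2\le k^2/n_0$. By Cauchy–Schwarz, each batch average of $X_\tau$ is within $Z\sqrt{\operatorname{Var}X_\tau}$ of $\Delta_\tau$.

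Take $n_0=1600k^2n^*$. With probability at least $0.99$, we have $Z^2\le1/(16n^*)$. By Lemma 5, each $X_\tau$ then sums to at least $n_0\Delta_\tau/2\ge B_\tau$. So the batch elects $\sigma$, and $\sigma$ is its only empirical optimum. The ranker therefore certifies $\sigma$. □

## Appendix D. Proof of Proposition 4

*The ranker.* For each label $a$ and each nonempty set $S$ of other labels, apply the batch test of Appendix C to
$$X_{a,S}=\sum_{i\in S}\big(\pi(a)-\pi(i)\big),$$
with $B=k^2$ and $L$ a large multiple of $k$. Let $u_a$ be the least size of a set of labels meeting every accepted $S$. The ranker $A_{\rm sub}$ outputs $\sigma(a)\in[j,k]$ for all $j\le u_a+1$.

If $\mathbb EX_{a,S}>0$, some label of $S$ has a smaller mean rank than $a$. A union bound over the tests therefore shows that $A_{\rm sub}$ is sound.

*The distribution.* We reduce from Feedback Arc Set [14]. An instance is a directed graph on $v\ge2$ vertices, without loops or repeated arcs, and an integer $f$ smaller than the number of arcs. It is positive if some order of the vertices has at most $f$ backward arcs. Equivalently, some set of at most $f$ arcs meets all directed cycles.

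Let $g_u=2vu^2+u$ for $1\le u\le v$. The differences $g_u-g_{u'}$ with $u\ne u'$ are nonzero and distinct. Indeed, the residue modulo $2v$ determines $u-u'$, and the difference then determines $u+u'$. Put $M=g_v$ and $k=8M+1$.

Define a distribution $\mu_0$ by drawing a uniform bijection $\xi$ from the vertices to $\{g_1,\ldots,g_v\}$ and placing the labels as follows.

- The label $a$ has rank $4M+1$.
- Each arc $(u,u')$ has a label, at rank $4M+1+\xi_{u'}-\xi_u$.
- There are $3M$ *early* labels, at ranks $1,\ldots,3M$.
- The remaining *late* labels fill the unused ranks uniformly.

Given $\xi$, the mean rank of a late label exceeds that of $a$ by at least $(3M^2-2M^2)/(5M)\ge1$.

Let $\pi_0$ rank $a$ last. Put $r=k^{-c}$ for an integer $c\ge4$, and $\mu=(1-r)\mu_0+r\delta_{\pi_0}$. Let $Q$ be the rank bound $\sigma(a)\in[3M+f+2,k]$.

*Negative instances.* If $S$ is a directed cycle, $X_{a,S}$ vanishes on the support of $\mu_0$ and is at least 1 at $\pi_0$. Its mean $\Delta$ is thus at least $r$, and its variance is at most $\Delta^2/r$. If $S$ is a single early label, the mean is at least 1 and the variance is at most $k^2$.

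Hence $n_0=400k^2/r$ satisfies (C.1) for all these sets. With probability at least $0.9$ they are all accepted, and then $u_a\ge3M+f+1$. So $n_{A_{\rm sub}}(\mu,Q)\le k^{c+4}$ for large $k$.

*Positive instances.* Take an order with at most $f$ backward arcs. Let $y_u$ be the position of $u$ in it, minus $(v+1)/2$, and put $Y=\sum_uy_u\xi_u$. Then $\mathbb EY=0$ and $|Y|\le k^2$. By exchangeability,
$$\mathbb E[Y\xi_u]=\kappa y_u,\qquad\kappa=\tfrac12\mathbb E(\xi_1-\xi_2)^2\ge\tfrac12.$$

Obtain $\nu$ from $\mu$ by giving $\xi$ the density $1+4rkY$. Under $\nu$, the mean rank of a forward arc exceeds that of $a$ by at least $2rk(1-r)-rk>0$. For a late label the excess is at least $1-r-rk>0$. So $a$ has rank at most $3M+f+1$ in every optimal ranking, and $Q$ is false for $\nu$. Moreover, $\chi^2\le16r^2k^6$.

Suppose that $A$ satisfies the inequality in Proposition 4. On large negative instances, it certifies $Q$ from some $N\le k^{C+(c+4)(2-\varepsilon)}$ observations. On positive instances, every such $N$ satisfies
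$$N\chi^2\le16k^{C+14-\varepsilon(c+4)},$$
which tends to zero if $c$ is large enough. The simulation of Section B.5 then puts Feedback Arc Set in BPP. □

## Appendix E. Proof of Proposition 5

### E.1. The ranker

An observation is *compatible* with a weak order if it reverses none of its strict comparisons. For each family of at most $2k^2$ weak orders, consider the event that an observation is compatible with at least one member. The number $N_k$ of these events satisfies $\ln N_k=O(k^3\ln k)$.

The ranker $A_{\rm ex}$ keeps every distribution under which each event has probability within $\sqrt{\ln(20N_k)/(2n)}$ of its observed frequency. It outputs the preferences that are true for all distributions kept.

By Hoeffding's inequality, $\mu$ is kept with probability at least $0.9$, so the ranker is sound. On this event, for $n=k^{30}$ and large $k$, every distribution kept agrees with $\mu$ within $k^{-13}$ on each of the events.

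### E.2. The distribution

We start from a Clique instance and the notation of Section B.1, with $s=w+|E|$ large.

*An extended core.* Put $p=s^3$ and $w'=w+p$, and extend the core to $[1,w']$. List the new ranks alternately from both ends:
$$u_1=w+1,\quad u_2=w',\quad u_3=w+2,\quad u_4=w'-1,\quad\ldots$$
Add residents $y_1,\ldots,y_p$. For $i<p$, the label $y_i$ has cost 0 at $u_i$ and at $u_{i+1}$. The label $y_p$ has cost 0 at $u_p$ and cost $1/2$ at $w$. The label $a$ has cost 0 at $u_1$. All other new entries of $C$ equal 1.

Suppose that the residents and the connectors of an $m$-set $S$ fill this core.

- If $S$ is not a clique, the least cost is 0 by Lemma 2. Every assignment of cost 0 puts each $y_i$ at $u_i$, by descending induction on $i$.
- If $S$ is a clique, cost 0 is impossible, since $a$ and the $m$ connectors would all need ranks in $H$. The least cost is $1/2$. It is attained from Lemma 2(2) by putting $a$ at $u_1$, each $y_i$ with $i<p$ at $u_{i+1}$, and $y_p$ at $w$.

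These two arrangements order $y_1,\ldots,y_{p-1}$ in exactly opposite ways.

*Rank probabilities.* Add $h=4s^2$ *fillers*, which brings the number of labels to $k_0=w'+h+|E|-m$. The reservoir now consists of the ranks $w'+1+j$ with $j=h/2+2u$ and $0\le u<|E|-m$. Each other rank in $[w'+1,k_0]$ is the *home* of one filler.

Put $r=k_0^{-6}$. Let $\bar C_i(j)$ equal $rC_i(j)$ for an insider in the core, 0 for a connector in the reservoir or a filler at home, and 1 otherwise. Write $\nabla_i(\ell)=\bar C_i(\ell+1)-\bar C_i(\ell)$, and define
$$F_i(\ell)=\frac\ell{k_0}+\frac1{8k_0}\Big(\nabla_i(\ell)-\frac1{k_0}\sum_{i'}\nabla_{i'}(\ell)\Big)\qquad(1\le\ell<k_0).$$
These are the cumulative functions of a doubly stochastic matrix with entries at least $1/(2k_0)$. The corresponding risk is a constant plus $\sum_i\bar C_i(\sigma(i))/(4k_0)$.

*Components.* For each edge $e$, let $\mu_e$ put $x_e$ and the fillers on the ranks $[w'+1,w'+h+1]$, and all other labels at fixed ranks. Each filler goes before or after $x_e$ according to an independent fair coin. Fillers on the same side keep a fixed order.

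Give each $\mu_e$ weight $\eta=k_0^{-5}$. As in Section B.2, complete this measure with at most $k_0^2$ point masses, so that the cumulative functions are the $F_i$. The resulting mixture has $M\le2k_0^2$ components.

Finally, append pairs of *markers* after rank $k_0$. In each component, the orders within these pairs spell its index in binary, with every bit repeated $L=\lceil\sqrt{k_0}\rceil$ times. This defines $\mu$, which can be sampled in polynomial time. Its number of labels is
$$k=k_0+2L\lceil\log_2M\rceil=(1+o(1))p.$$

Each component has a *class* of rankings. For a point mass, the class is that ranking. For $\mu_e$, it allows any order of $x_e$ and the fillers within their block. The classes are disjoint, and each is the set of linear extensions of a weak order. Call a distribution *similar* if it gives every class the same weight as $\mu$.

*Optimal rankings of similar distributions.* Call a ranking *admissible* if the markers come last and no entry of $\bar C$ equal to 1 is used. Fix a similar distribution.

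If the markers do not come last, a swap lowers the risk by at least 2, by (1). Every risk differs from its value under $\mu$ by at most $|E|\eta k_0^2\le k_0^{-2}$. So any ranking that is not admissible exceeds the optimal risk by at least
$$\frac{1-rk_0}{4k_0}-\frac2{k_0^2}\ge\frac1{8k_0}.$$

An admissible ranking has exactly $m$ connectors in the core. All similar distributions have the same cumulative functions on the core. Hence an admissible ranking whose core assignment does not minimise $C$ exceeds the optimal risk by at least $r/(8k_0)\ge k^{-7}/8$.

### E.3. Graphs without a clique

Let $\nu$ agree with $\mu$ within $k^{-13}$ on the events of Section E.1. We show that it is close to a similar distribution. Constants may depend on $q$.

Two classes differ on at least $L$ marker pairs. So any ranking disagrees on at least $L/2$ marker pairs with every class, except possibly one. Its observation is compatible with any given such class with probability at most
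$$\zeta=\big(1-(1-q)^2\big)^{L/2},$$
which decays faster than every power of $1/k$.

A ranking outside all classes also reverses a comparison of the exceptional class, if there is one. Its observation is thus incompatible with all classes with probability at least $(1-q)^2-M\zeta$. This never happens under $\mu$, so $\nu$ has mass $O(k^{-13})$ outside the classes.

The weight of a class differs from the probability of compatibility with it by at most $\zeta$ plus the outside mass. So $\mu$ and $\nu$ give each class the same weight, up to $O(k^{-13})$. Reweighting the classes gives a similar distribution at total variation distance $O(k^{-11})$ from $\nu$. The risks under the two distributions differ by $O(k^{-9})$.

By the gaps of Section E.2, every optimal ranking of $\nu$ is admissible and minimises $C$ on the core. As there is no clique, it puts each $y_i$ at $u_i$. Thus, with probability at least $0.9$, $A_{\rm ex}$ orders all the $y_i$ from $k^{30}$ observations. Its completeness is then $1-o(1)$.

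### E.4. Graphs with a clique

In $\mu_e$, let $Z$ be the number of fillers before $x_e$. Conditioning on $Z$ being even changes the cost of $x_e$ at rank $w'+1+j$ by
$$\Gamma(j)=2^{-h}\sum_{u=0}^h(-1)^u\binom hu|j-u|=2^{1-h}(-1)^{j-1}\binom{h-2}{j-1}.$$
To see this, write $|j-u|=2(j-u)_+-(j-u)$. The linear part sums to zero. The sum with $(j-u)_+$ is the coefficient of $x^{j-1}$ in $(1-x)^{h-2}$. Conditioning on $Z$ being odd gives $-\Gamma(j)$.

On the core, $\Gamma=0$. On the reservoir, $j$ is even and $j-1$ is within $\sqrt h$ of $(h-2)/2$. By Stirling's formula, $-\Gamma(j)$ is of order $1/s$ there, so $\Gamma(j)\le-1/k_0$.

For an $m$-set $S$, obtain $\nu_S$ from $\mu$ by conditioning each $\mu_e$ on $Z$ being odd if $e\in S$, and even otherwise. This distribution is similar, so its optimal rankings are admissible. In all admissible rankings, the fillers have the same total cost.

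Compared with $\mu$, each reservoir rank adds $\eta|\Gamma(j)|\ge r$ to the risk if it holds a connector of $S$. It subtracts that amount otherwise. The term $\sum_i\bar C_i(\sigma(i))/(4k_0)$ lies in $[0,r/4]$. So the optimal rankings of $\nu_S$ have exactly the connectors of $S$ in the core, arranged in any way that minimises $C$.

Let $S_1$ be a clique. Obtain $S_0$ by exchanging one of its edges for an edge outside it, so that $S_0$ is not a clique. No preference among $y_1,\ldots,y_{p-1}$ is true for both $\nu_{S_0}$ and $\nu_{S_1}$.

If at least one filler is deleted, the coins of the others are independent and fair under either parity. So $N$ observations from $\nu_S$ are within total variation distance $N(1-q)^h$ of $N$ observations from $\mu$. This is $o(1)$ for $N\le k^C$.

Under $\mu$, the output of a sound ranker is therefore true for both $\nu_{S_0}$ and $\nu_{S_1}$ with probability at least $0.8-o(1)$. Its completeness is then at most $1-\binom{p-1}2/\binom k2=o(1)$.

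Suppose that Proposition 5 fails for $A$. By Section E.3, on each large instance without a clique there is some $N\le k^C$ at which $A$ has completeness at most $\varepsilon$ with probability below $1/2$. On large instances with a clique, this probability exceeds $3/4$ for all such $N$. Estimating these probabilities puts Clique in BPP. □

## Appendix F. Proof of Proposition 6

Let $O_i$ be the number of observed labels before $i$, with $O_i=0$ if $i$ is deleted. Then $\mathbb EO_i=(1-q)^2(\mathbb E\pi(i)-1)$. Output $\lambda_a\succ\lambda_b$ when the average of $O_b-O_a$ exceeds $k\sqrt{2\ln(10k^2)/n}$.

By Hoeffding's inequality, this ranker is sound. It certifies a preference with $\Delta=\mathbb E[\pi(b)-\pi(a)]>0$ from $O(k^2\log k/\Delta^2)$ observations.

Since $|\pi(b)-\pi(a)|\ge1$, the variance of this difference is at least $1-\Delta^2$. Lemma 5 gives $1/\Delta^2\le1+4n^*$, and the bound follows. □
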